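# 3D Directed Formation Control from Bearings and Distance Ratios: ⌈7n/3⌉ − 4 Edges Are Necessary and Sufficient for Memoryless Stabilization of Generic Shapes at Rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bispherical formation control steers $n$ single-integrator agents to a 3D shape over $3n-6$ directed sensing edges. One follower measures its position relative to a stationary leader. The others measure only bearings and distance ratios in their own frames. We ask how many edges these sensors require. For generic shapes, and for memoryless, communication-free, frame-independent laws that vanish at the desired shape and may use a common clock, the answer is exactly $\lceil 7n/3\rceil-4$. With fewer edges, even local asymptotic stabilization is impossible. With this many, an explicit graph of out-degree at most three admits a bounded, aperiodic, almost globally stabilizing law. The same graph admits an explicit, locally exponentially stabilizing periodic law with nine constant-gain slots, whatever $n$ is. Acyclic graphs, and exponentially stabilizing $C^1$ time-invariant laws, still require $3n-6$ edges.

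## I. Introduction

Formation controllers are commonly compared by what the agents measure and by how many sensing links they use. Coordinate-free controllers need no common reference frame, and they usually pay for this with a rigid sensing graph. Under directed sensing the corresponding notion is persistence, and a minimally persistent graph in 3D has $3n-6$ edges [1].

Liu and de Queiroz [2] obtained almost global shape convergence on acyclic graphs of this size from relative positions. Building on the planar design in [3], Mirzaeedodangeh, Mehdifar and Dimarogonas [4] replaced relative positions by bearings and distance ratios, which a camera can provide [5]. An ordinary follower in [4] regulates three bispherical coordinates. Two of them involve only two neighbors, and the third neighbor serves only as a reference for the azimuth.

Recent work relaxes other aspects of this architecture. Theran et al. [6] analyze directed distance controllers on arbitrary orientations of rigid graphs, which still have at least $3n-6$ edges. Wan [7] selects a minimal set of signed dihedral angles on a 3-tree, again with $3n-6$ edges. Sparser graphs suffice when planar agents have internal states and exchange messages [8], or when the desired formation moves enough to make its bearings persistently exciting [9].

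The number $3n-6$ counts one scalar constraint per edge. The sensors of [4] obey a different count. A follower with three neighbors sees a tetrahedron up to similarity, which is five numbers, and it regulates only three. This suggests a question: *can the two spare numbers replace the third neighbor of other followers, and how many edges can be saved?*

We show that one follower with three neighbors can support two followers that have no azimuth reference, and that no graph does better. The minimum is $\lceil 7n/3\rceil-4$ edges for generic shapes, among memoryless, frame-independent laws that rest at the desired shape and may use a common clock. At this minimum, almost global convergence is still possible with the sensors of [4] and without messages. To our knowledge, neither this threshold nor a stabilizing design with fewer than $3n-6$ edges was known in this setting.

Several of our tools have precedents. Time-varying gains were used to remove decentralized fixed modes in [10]. Lie brackets were used to relay information over directed graphs in [11], for local distance-only formation control in [12], and for controllability of formations in [13]. Treating each neighborhood as a body appears in [14], and the strategy of finding a module of vector fields inside a Lie algebra appears in [15]. The additional difficulty here is that an agent knows neither the scale nor its neighbors' frames, and must stop whenever its own view is correct.

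## II. Problem Formulation

Consider $n\ge3$ agents with dynamics

$$\dot p_i=u_i,\qquad p_i\in\mathbb R^3,\quad i=1,\dots,n. \tag{1}$$

In the directed graph $\mathcal G=(\mathcal V,\mathcal E)$, an edge $(i,j)$ means that $i$ senses its *neighbor* $j$. Let $N_i$ be the set of neighbors of $i$ and $\nu_i=|N_i|$. We write

$$p_{ij}=p_j-p_i,\quad d_{ij}=\|p_{ij}\|,\quad \hat v_{ij}=p_{ij}/d_{ij},\quad V_{ijkl}=\tfrac16\det[p_{ij},p_{ik},p_{il}].$$

**Assumption 1.** $N_1=\emptyset$ and $N_2=\{1\}$. Agent 2 measures $p_{21}$. Each *vision agent* $i\ge3$ measures the bearings of its neighbors and the ratios of their distances. Vectors are measured in arbitrarily oriented right-handed local frames.

Thus a vision agent measures $z_i=(p_{ij})_{j\in N_i}$ up to a common positive factor. This is the sensor model of [4], but the graph need not be acyclic or triangulated.

Let $\Omega\subset\mathbb R^{3n}$ be the set of configurations in which no three agents are collinear. Its complement is a finite union of submanifolds of codimension at least two, so $\Omega$ is connected and has full measure. Fix a target $p^*\in\Omega$, and let $\mathcal T$ be its orbit under rotations and translations. A star denotes a value at $p^*$.

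**Definition 1.** A law $u_1=0$, $u_i=F_i(t,z_i)$ for $i\ge2$, is *admissible* if:

1. $F_i(t,Qz)=QF_i(t,z)$ for all $Q\in \mathrm{SO}(3)$;
2. $F_i(t,\lambda z)=F_i(t,z)$ for all $\lambda>0$ and $i\ge3$;
3. $F_i(t,z_i^*)=0$;
4. $F_i$ is piecewise continuous in $t$, and Lipschitz in $z$ near $z_i^*$ uniformly on bounded time intervals.

The first two conditions make the law implementable with the given sensors in any local frame. The third says that the desired formation is at rest. For nondegenerate target tetrahedra, the controller of [4] is admissible.

We call $\mathcal T$ *almost globally asymptotically stable* if it is locally asymptotically stable and, for each initial time, attracts almost every initial configuration. We seek the least $|\mathcal E|$ for which an admissible law achieves this.

## III. Bispherical Views and Sparse Sensing Graphs

### A. View Coordinates

For a vision agent $i$ with $\nu_i\ge2$, fix two neighbors $j,k$, called its *foci*. When $p_i,p_j,p_k$ are not collinear, put

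$$\xi_i=\cos^{-1}(\hat v_{ij}^\top\hat v_{ik}),\qquad \eta_i=\ln\frac{d_{ij}}{d_{ik}},\qquad h_i=\frac{d_{ij}d_{ik}}{d_{jk}}.$$

The bispherical basis [4] is orthonormal and is given by

$$\hat\xi_i=h_i\nabla_{p_i}\xi_i,\qquad \hat\eta_i=h_i\nabla_{p_i}\eta_i,\qquad \hat\varphi_i=\hat\xi_i\times\hat\eta_i. \tag{2}$$

Let $R_i=[\hat\xi_i,\hat\eta_i,\hat\varphi_i]\in \mathrm{SO}(3)$. The vector $\hat\varphi_i$ is normal to the triangle $ijk$. Two neighbors therefore suffice to *move* in azimuth, although not to measure it.

The *view* of agent $i$ is

$$s_i=\Big(\xi_i,\ \eta_i,\ (R_i^\top p_{il}/h_i)_{l\in N_i\setminus\{j,k\}}\Big)\in\mathcal S_i:=(0,\pi)\times\mathbb R^{3\nu_i-5}. \tag{3}$$

It has $3\nu_i-4$ components. The tuple $(p_i,R_i,h_i,s_i)$ gives smooth coordinates for the positions of $\{i\}\cup N_i$, and orientation-preserving similarities act only on its first three entries. Consequently:

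- $R_i^\top p_{il}/h_i$ is a smooth function of $s_i$ for every $l\in N_i$.
- An admissible law has the form $u_i=R_i\tilde F_i(t,s_i)$, with $\tilde F_i(t,s_i^*)=0$.
- A displacement $x$ satisfies $ds_i\,x=0$ exactly when it is an infinitesimal similarity on $\{i\}\cup N_i$.

For agent 2, set $s_2=d_{21}$. Unless stated otherwise, differentials are taken at $p^*$.

### B. A Lower Bound on the Number of Edges

A set $C\subset\mathcal V$ is *closed* if it contains all neighbors of its members. A *flex* of $C$ is a displacement $(x_i)_{i\in C}$ with $ds_i\,x=0$ for all $i\in C\setminus\{1\}$. It is *trivial* if it is an infinitesimal rigid motion. The set $C$ is *rigid* if all its flexes are trivial.

**Definition 2.** $\mathcal G$ is *view-persistent* at $p^*$ if $\nu_i\ge2$ for all $i\ge3$ and every closed set with at least three agents is rigid.

Call $p^*$ *regular* if each matrix $(ds_i)_{i\in C\setminus\{1\}}$ attains its maximal rank over $\Omega$ at $p^*$. Here $C$ ranges over the closed sets of all graphs on $\mathcal V$ whose vision agents have at least two neighbors. By analyticity, regular targets form an open set of full measure.

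**Lemma 1.** *Let $p^*$ be regular, and suppose that an admissible law makes $\mathcal T$ locally asymptotically stable. Then $\mathcal G$ is view-persistent and $|\mathcal E|\ge\lceil7n/3\rceil-4$. Moreover, $|\mathcal E|\ge3n-6$ in each of the following cases:*

1. *$\mathcal G$ is acyclic;*
2. *the law is time-invariant and $C^1$ near $\mathcal T$, and the stability is exponential.*

*Proof.* By Definition 1, a vision agent with at most one neighbor never moves. Its distance to the leader could not be corrected, so $\nu_i\ge2$ for $i\ge3$.

Suppose that a closed set $C$ with $|C|\ge3$ is not rigid. By the constant rank theorem, its configurations near the target with all views correct form a manifold of dimension greater than six. Arbitrarily near the target, some of these are not rigid copies of it. Agents of $C$ that start there never move, which contradicts attractivity. Hence $\mathcal G$ is view-persistent.

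Rigidity of $\mathcal V$ now gives

$$3n-6\le1+\sum_{i\ge3}(3\nu_i-4)=3|\mathcal E|-4n+6, \tag{4}$$

which is the first bound.

If $\mathcal G$ is acyclic, list the agents so that each follows its neighbors, starting with 1 and 2. Initial segments are closed. If an agent after the third had only two neighbors, rotating it about its focal line would be a nontrivial flex of the segment ending with it. Hence $|\mathcal E|\ge1+2+3(n-3)$.

In the time-invariant case, let $A$ be the closed-loop Jacobian at $p^*$. If $Ax=0$, the solution from $p^*+\epsilon x$ equals $p^*+\epsilon x+o(\epsilon)$ at each fixed time. Exponential stability then forces $x$ to be tangent to $\mathcal T$, so $\operatorname{rank}A=3n-6$. Block rows 1 and 2 have ranks $0$ and at most $1$. Block row $i\ge3$ has rank at most $\min\{3,3\nu_i-4\}\le\nu_i$. Thus $3n-6\le|\mathcal E|$. ∎

**Remark 1.** A saving requires both the distance ratios and the third dimension. With bearings alone a view has $2\nu_i-3$ components, and the count (4) gives $|\mathcal E|\ge3n-5$. In the plane, with ratios, a view has $2\nu_i-2$ components, and the count gives the usual $2n-3$.

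### C. Graphs Attaining the Bound

Given three distinct existing agents $i,j,k$, called *anchors*, a *triple insertion* adds agents $a,b,c$ with

$$N_a=\{k,b\},\qquad N_b=\{k,c\},\qquad N_c=\{i,j,a\}. \tag{5}$$

It adds seven edges, including the cycle $a\to b\to c\to a$. For later use, put $t_l=p_{ij}^*\times p_{il}^*$. This is the velocity of agent $l$ under a rotation about the line $ij$.

**Lemma 2.** *A triple insertion preserves view persistence if, at $p^*$,*

$$V_{kabc}\ne0,\qquad \frac{V_{ijka}}{d_{ka}^2}\ne\frac{V_{ijkc}}{d_{kc}^2}. \tag{6}$$

*Proof.* A closed set containing a new agent contains $a,b,c,i,j,k$. Its old agents form a closed, hence rigid, set. After subtracting a trivial flex, we may assume that a given flex $x$ vanishes on them.

The view of $c$ then forces $(x_a,x_c)=\theta(t_a,t_c)$ for some $\theta$. The triangles $kab$ and $kbc$ undergo infinitesimal similarities and share a side, so they dilate at the same rate. Therefore $\ln d_{ka}$ and $\ln d_{kc}$ have the same variation. These variations are $6\theta V_{ijka}/d_{ka}^2$ and $6\theta V_{ijkc}/d_{kc}^2$, so $\theta=0$.

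Neither triangle can now dilate. Hence $x_b$ is orthogonal to $p_{bk},p_{ba},p_{bc}$, and $x_b=0$. ∎

We start from three seed graphs:

- $\mathcal G_3$ has $N_3=\{1,2\}$.
- $\mathcal G_4$ also has $N_4=\{1,2,3\}$.
- $\mathcal G_5$ is given by (5) with $(a,b,c)=(3,4,5)$, $i=k=1$ and $j=2$.

They have 3, 6 and 8 edges. The first two are view-persistent, since each vision agent sees all earlier agents and $s_2$ excludes dilation. In $\mathcal G_5$, the only closed set with at least three agents is $\mathcal V$. The views $s_2,s_5$ make any flex trivial on $\{1,2,3,5\}$, and the last step of the proof above handles agent 4 when $V_{1345}\neq0$.

For $n\ge6$, obtain $\mathcal G_n$ from $\mathcal G_{n-3}$ by a triple insertion anchored at its last three agents. Then $\mathcal G_n$ has $\lceil7n/3\rceil-4$ edges, out-degrees at most three, and no reciprocal edges.

For the explicit controller we also require, in each triple,

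$$\hat\varphi_a^{*\top}\hat\varphi_b^*\ne0,\qquad \hat\varphi_a^{*\top}t_a\ne0. \tag{7}$$

Call $p^*$ *generic* if it is regular and every triple of $\mathcal G_n$ satisfies (6) and (7). The second inequality of (6) is omitted for the seed $\mathcal G_5$.

None of these analytic conditions fails identically. Section V gives an example for an inserted triple. For the seed, $t_3$ is orthogonal to $p_{13}$, and the choice of $p_4$ makes $\hat\varphi_3$ any unit vector orthogonal to $p_{13}$. The choice of $p_5$ then sets the angle between the two triangles. Generic targets therefore form an open set of full measure.

## IV. Proposed Controllers

### A. An Explicit Periodic Law

In each triple, agent $c$ displaces itself according to its two spare measurements. Agents $a$ and $b$ convert the resulting changes in their views into azimuthal steps.

**Lemma 3.** *For generic $p^*$, the graph $\mathcal G_n$ admits a periodic admissible law that makes $\mathcal T$ locally exponentially stable. Near $\mathcal T$, the vision agents use*

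$$u_i=R_iK_i(t)(s_i-s_i^*), \tag{8}$$

*where $K_i$ has period nine and is constant on each unit slot.*

*Proof.* Consider an inserted triple, linearized at $p^*$ with its anchors fixed. Any linear function of the displacement $x$ that vanishes on $\ker ds_i$ is the linearization of a law (8).

For $l\in\{a,b\}$, let $n_l=\hat\varphi_l^*$, and let $P_l$ be the orthogonal projection onto $\Pi_l=n_l^\perp$. Let $J_a$ be $P_a$ followed by the rotation and dilation of $\Pi_a$ that takes $p_{kb}^*$ to $p_{ka}^*$. Define $J_b$ likewise, taking $p_{kc}^*$ to $p_{kb}^*$.

Under an infinitesimal similarity of a triangle with one fixed vertex, the normal displacements of the other two vertices are arbitrary. Their in-plane displacements are related by the corresponding $J_l$. Thus $a$ and $b$ measure, respectively,

$$y_a=P_ax_a-J_ax_b,\qquad y_b=P_bx_b-J_bx_c.$$

Agent $c$ measures every linear function of $(x_a,x_c)$ that vanishes on $(t_a,t_c)$.

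By (7), there is a unique decomposition $x_a=\theta t_a+m$ with $m\in\Pi_a$. Also by (7), $J=J_aJ_b$ maps onto $\Pi_a$, so it has a right inverse $J^+$. Put

$$\beta=n_b^\top x_b,\qquad f=J_an_b,\qquad g=P_at_a-Jt_c.$$

If $\theta g=\beta f$, then $(x_a,x_b,x_c)=(\theta t_a,\ \theta J_bt_c+\beta n_b,\ \theta t_c)$ is a flex, so $\theta=\beta=0$ by Lemma 2. Hence $f,g$ is a basis of $\Pi_a$. Let $f^\sharp,g^\sharp$ be its dual basis.

Perform the following nine updates, row by row from left to right, always using current values.

| Round | Agent $c$: new $x_c$ | Agent $b$: new $x_b$ | Agent $a$: new $x_a$ |
|---|---|---|---|
| 1 | $\theta t_c+J^+m$ | $x_b-y_b$ | $x_a-g^\sharp(y_a)(n_a^\top t_a)n_a$ |
| 2 | $\theta t_c$ | $x_b-y_b$ | $x_a-y_a$ |
| 3 | $\theta t_c+J^+m$ | $x_b+f^\sharp(J_ay_b)n_b$ | $x_a-y_a$ |

Every increment is measured by the agent that applies it. The rounds act as follows.

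1. The first two updates give $y_a=\theta g-\beta f$, so the third sets $\theta$ to zero.
2. The state becomes $(x_a,x_b,x_c)=(\beta f,\beta n_b,0)$.
3. The move of $c$ gives $J_ay_b=-\beta f$. The remaining updates set $x_b=0$ and then $x_a=0$.

The next update of $c$ sets $x_c=0$. Hence the product $M$ of the nine updates satisfies $M^2=0$.

The two azimuthal updates leave the mover's linearized measurement unchanged. They are realized exactly by using the increment as the velocity for one slot. Each other update is realized up to $O(e^{-\kappa})$ by using $\kappa$ times the current increment as the velocity. For large $\kappa$, the period matrix of the triple therefore has spectral radius less than one.

For the seed $\mathcal G_5$, let the agents idle in round 1. We have $f\neq0$ because $V_{1345}\ne0$, and we choose any $f^\sharp$ with $f^\sharp(f)=1$. The rotation about the line $12$ is fixed by every update. The subspace $\theta=0$ is an invariant complement to it, and $M^2=0$ there.

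Agent 2 uses $u_2=(d_{21}-d_{21}^*)\hat v_{21}$. In the other two seeds, agent 3 uses $u_3=-(\xi_3-\xi_3^*)\hat\xi_3-(\eta_3-\eta_3^*)\hat\eta_3$, as in [4]. In $\mathcal G_4$, agent 4 uses a constant gain whose linearization with fixed neighbors is $-x_4$.

Run all triples simultaneously. The full period matrix is block triangular. It has six eigenvalues equal to one, accounted for by the rigid motions, and all others lie inside the unit circle. The period map descends to the quotient by rigid motions, where $\mathcal T$ is an exponentially stable fixed point. ∎

### B. Elementary Moves

The global design imitates a centralized controller by moving one agent at a time. Throughout this subsection, $\mathcal G$ is view-persistent at $p^*\in\Omega$. Let $H_b$ be the smallest closed set containing $b$, and let $x^{(2)}$ be the displacement of agent 2 alone along $\hat v_{21}^*$.

**Lemma 4.** *For each $b\ge3$, some vision agent in $H_b$ senses agent 1, and some vision agent $a\in H_b$ has $ds_a\,x^{(2)}\ne0$. Moreover, some vision agent belongs to every $H_b$, $b\ge3$.*

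*Proof.* If $2\notin H_b$, dilation is a nontrivial flex. Hence $1,2\in H_b$. If no vision agent in $H_b$ senses 1, moving agent 1 alone orthogonally to $p_{21}^*$ is a nontrivial flex. If $ds_a\,x^{(2)}=0$ for all vision agents in $H_b$, take $x_2=0$ and $x_i=p_{1i}^*$ for $i\neq2$. This is a flex that changes $d_{1b}$. Each case contradicts rigidity.

Let $H$ be inclusion-minimal among the sets $H_b$, $b\ge3$. If $H\cap H_b=\{1,2\}$, rotating $H$ about the line $12$ while fixing $H_b$ is a nontrivial flex of their union. So the intersection contains a vision agent $a$, and $H=H_a\subset H_b$. ∎

Renumber the vision agents so that agent 3 belongs to every $H_b$. When agents 1, 2, 3 are not collinear, let $\pi(p)\in\mathcal T$ be the rigid copy of $p^*$ with the same leader position, the same ray from 1 through 2, and the same half-plane bounded by the line $12$ and containing 3. The centralized field and its trajectories are

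$$X^*(p)=\pi(p)-p,\qquad t\mapsto\pi(p)+e^{-t}(p-\pi(p)). \tag{9}$$

Indeed, $\pi$ is constant along these segments.

An *elementary field* moves a single agent. For $i\ge3$, its velocity is $R_iF(s_i)$, where $F\in C_c^\infty(\mathcal S_i,\mathbb R^3)$ and $F(s_i^*)=0$. For agent 2, it is $F(s_2)\hat v_{21}$, where $F\in C_c^\infty((0,\infty))$ and $F(s_2^*)=0$. We extend these fields by zero where the view is undefined.

Each elementary field is bounded. That of agent 2 is smooth everywhere. That of a vision agent is smooth wherever its foci are distinct, vanishes where they coincide, and does not move them. Thus every elementary flow is complete. Its flow maps are bijections of $\mathbb R^{3n}$ that preserve null sets in both directions, commute with rigid motions, and fix $\mathcal T$ pointwise.

A *schedule* applies finitely many elementary fields in consecutive time slots. It is an admissible law, and we denote its transition maps from time zero by $\Phi_t$.

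Let $\mathfrak L$ be the Lie algebra generated by the elementary fields on $\Omega$. Let $\overline{\mathfrak L}$ be its closure under locally uniform convergence of all derivatives, which is again a Lie algebra. Every member is equivariant under rigid motions and vanishes on $\mathcal T$. Its $b$-th block depends only on the positions in $H_b$. These properties hold for the generators and survive brackets and limits.

**Lemma 5.** *There is $X^0\in\mathfrak L$ with $DX^0(p^*)=DX^*(p^*)$.*

*Proof.* The Jacobians at $p^*$ of members of $\mathfrak L$ form a matrix Lie algebra $\mathfrak l$. For $i\ge3$, let $D_i$ be the space of displacements of agent $i$ alone, and put $D_2=\mathbb Rx^{(2)}$. Let $W_i$ be the row space of $ds_i$. Define the space of row vectors

$$U_i=\{\omega:\ y\omega\in\mathfrak l\text{ for all }y\in D_i\}.$$

Elementary fields give $W_i\subset U_i$.

Let $(b,a)\in\mathcal E$ with $b\ge3$ and $a\ge2$. Suppose that $wv=1$ for some $w\in W_b$ and $v\in D_a$. Such a pair always exists if $a\ge3$, since moving $a$ away from $b$ changes a distance ratio. We claim that $U_a\subset U_b$.

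Given $\omega\in U_a$, choose a nonzero $y\in D_b$ in the span of $\hat\xi_b^*,\hat\eta_b^*$ with $\omega y=0$. Then $y\omega=[yw,v\omega]\in\mathfrak l$. By (2), some $w'\in W_b$ has $w'y=1$. For every $y'\in D_b$,

$$y'\omega=[y'w',y\omega]+(\omega y')\,yw'\in\mathfrak l,$$

which proves the claim.

Following directed paths, and using Lemma 4 for agent 2, we obtain $W_a\subset U_b$ for all $a\in H_b\setminus\{1\}$. Since $H_b$ is rigid, these spaces span all row vectors supported on $H_b$ that annihilate rigid motions. The rows of block $b$ of $DX^*(p^*)$ are of this kind, because they involve only agents $1,2,3,b$ and $X^*$ vanishes on $\mathcal T$. Finally, $X_1^*=0$, and $X_2^*=(s_2-s_2^*)\hat v_{21}$ agrees with an elementary field near $p^*$. ∎

A *cutoff* of a vision agent $a$ is a function $\gamma_a(s_a)$ with $\gamma_a\in C_c^\infty(\mathcal S_a\setminus\{s_a^*\})$. The next lemma says that, where the views are incorrect, an agent can act on the positions of all agents reachable from it. The one after it turns members of $\overline{\mathfrak L}$ into schedules. Both are proved in the appendices.

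**Lemma 6.** *Let $b\ge3$, and let $\chi_b=\prod_{a\in H_b,\,a\ge3}\gamma_a$ be a product of cutoffs. If $Z$ is a smooth equivariant field on $\Omega$ that moves only $b$ and depends only on the positions in $H_b$, then $\chi_bZ\in\overline{\mathfrak L}$.*

**Lemma 7.** *Let $X\in\overline{\mathfrak L}$, and suppose that its flow $\phi_t$ exists in $\Omega$ on a compact set $K$ for $0\le t\le T$. For every $\epsilon>0$, some schedule on $[0,T]$ satisfies*

$$\|\Phi_t-\phi_t\|+\|D\Phi_t-D\phi_t\|\le\epsilon\quad\text{on }K,\qquad 0\le t\le T.$$

### C. Stability Analysis

**Theorem 1.** *Let $\mathcal G$ satisfy Assumption 1 and be view-persistent at $p^*\in\Omega$.*

1. *There is an open set $\mathcal U$ of full measure such that, for each compact $K\subset\mathcal U$, some periodic admissible law makes $\mathcal T$ locally exponentially stable and attracts all solutions starting in $K$ at time zero.*
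2. *For every $\bar u>0$, some admissible law with $\|u_i\|\le\bar u$ makes $\mathcal T$ almost globally asymptotically stable. Under this law, almost every solution stays in $\Omega$, so no two agents collide along it.*

*Proof.* Put $r(p)=p-\pi(p)$ and $\delta=\|r\|$. Let $Z^b$ be the field that keeps only block $b$ of $X^*-X^0$. For cutoffs with values in $[0,1]$, set

$$X=X^0+Z^2+\sum_{b\ge3}\chi_bZ^b. \tag{10}$$

By equivariance, $Z^2$ has velocity $F(s_2)\hat v_{21}$ with $F(s_2^*)=0$, so it is a limit of elementary fields. Together with Lemma 6, this gives $X\in\overline{\mathfrak L}$.

*Step 1: a neighborhood independent of the cutoffs.* Choose $\rho>0$ such that the closed $\rho$-neighborhood of $\mathcal T$ lies in $\Omega$. Each block of $X$ is a convex combination of the blocks of $X^0$ and $X^*$. By Lemma 5 and equivariance, there are constants $L,C_0\ge1$ such that, on this neighborhood,

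$$\|Dr\|\le L,\qquad \|X-X^*\|\le\|X^0-X^*\|\le C_0\delta^2.$$

There we also have $\operatorname{dist}(p,\mathcal T)\le\delta(p)\le L\operatorname{dist}(p,\mathcal T)$. Put $\delta_0=\min\{\rho/2,\,1/(2LC_0)\}$ and $\mathcal B=\{\delta\le\delta_0\}$. Since $Dr\,X^*=-r$, the flow $\phi_t$ of $X$ satisfies

$$\dot\delta\le-\delta+LC_0\delta^2\le-\delta/2\quad\text{on }\mathcal B. \tag{11}$$

*Step 2: capturing a compact set.* Let $\Omega^\circ=\{p\in\Omega: s_i\ne s_i^*\text{ for all }i\ge3\}$. Let $\mathcal U$ consist of $\{\delta<\delta_0\}$ and the points with $\delta>\delta_0/2$ whose segment (9) stays in $\Omega^\circ$ up to and including the point where $\delta=\delta_0/2$. This set is open.

The complement of $\Omega^\circ$ is covered by finitely many submanifolds of codimension at least two. A smooth flow sweeps these over a null set, so $\mathcal U$ has full measure.

Given a compact $K\subset\mathcal U$, the segments starting in $K'=K\cap\{\delta\ge\delta_0\}$ form a compact subset of $\Omega^\circ$. Choose all cutoffs equal to one on it. Then $X=X^*$ on these segments. With (11), this gives a time $T\ge3$ at which $\delta\circ\phi_T\le\delta_0/2$ on $K'$.

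*Step 3: one stage.* The set $B=\{p\in\mathcal B:\pi(p)=p^*\}$ is compact and star-shaped about $p^*$. Apply Lemma 7 on $K\cup B$ with $L\epsilon\le\min\{1/4,\delta_0/2\}$. Both $\Phi_t$ and $\phi_t$ fix $p^*$, so the derivative estimate gives $\|\Phi_t(p)-\phi_t(p)\|\le\epsilon\delta(p)$ on $B$. Hence

$$\delta(\Phi_t(p))\le(e^{-t/2}+1/4)\,\delta(p)$$

on $B$, and on all of $\mathcal B$ by equivariance. Since $e^{-3/2}<1/4$, the schedule satisfies

$$\Phi_T(K)\subset\mathcal B,\qquad \delta\circ\Phi_t\le2\delta\ \text{ and }\ \delta\circ\Phi_T\le\delta/2\quad\text{on }\mathcal B. \tag{12}$$

Call it a *stage for $K$*. Neither $\mathcal B$ nor the constants in (12) depend on $K$. Near $\mathcal T$, any part of a fixed stage multiplies $\delta$ by a bounded factor, so starting in mid-stage does not affect local stability. Repeating one stage proves assertion 1.

*Step 4: almost global convergence.* Fix a probability measure $\mu$ equivalent to Lebesgue measure. Suppose that $m$ stages have been chosen, with composite map $G_m$ and $G_0=\mathrm{id}$. The image of $\mu$ under $G_m$ is absolutely continuous. It therefore gives mass greater than $1-2^{-m-1}$ to some compact $K\subset\mathcal U$. Append a stage for this $K$. Then

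$$\mu(G_{m+1}^{-1}\mathcal B)>1-2^{-m-1}.$$

These choices are made offline and do not depend on the actual initial configuration.

Almost every solution thus lies in $\mathcal B$ at the end of some stage. By (12), it then converges to $\mathcal T$, and $\mathcal T$ is locally asymptotically stable. Other initial times are covered because the transition maps are bijections preserving null sets. Each elementary field is bounded, so lengthening its slot and reducing its gain enforces $\|u_i\|\le\bar u$ without changing any path.

Finally, in each slot the configurations that reach the complement of $\Omega$ form a null set, by the codimension argument of Step 2. There are only countably many slots. ∎

We can now answer the question of Section I.

**Theorem 2.** *Let $n\ge3$ and let $p^*$ be generic. Among graphs satisfying Assumption 1, the least number of edges for which an admissible law makes $\mathcal T$ locally asymptotically stable is*

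$$\left\lceil\frac{7n}{3}\right\rceil-4.$$

*The minimum is the same for local exponential stability under a periodic law, and for almost global asymptotic stability under any prescribed speed bound. In all three cases it is attained by $\mathcal G_n$.*

*Proof.* Lemma 1 gives the lower bound. By Section III-C, $\mathcal G_n$ has this many edges and is view-persistent. Lemma 3 and Theorem 1 supply the laws. ∎

## V. Example

The six-agent octahedron in [4] is controlled over twelve edges. Ten suffice. With $e_1,e_2,e_3$ the standard basis, take

$$p^*=(e_3,\ e_1,\ -e_1,\ e_2,\ -e_3,\ -e_2)$$

and the graph $\mathcal G_6$, whose edges are

$$(2,1),\ (3,1),\ (3,2),\ (4,3),\ (4,5),\ (5,3),\ (5,6),\ (6,1),\ (6,2),\ (6,4).$$

Here $V_{1234}=-V_{1236}=1/3$, $d_{34}^2=d_{36}^2=2$ and $|V_{3456}|=1/3$, so (6) holds. The normals $\hat\varphi_4^*$ and $\hat\varphi_5^*$ are parallel to $(-1,1,-1)$ and $(1,1,1)$, and $t_4=(1,1,1)$, so (7) holds. The proofs of Lemma 3 and Theorem 1 do not use regularity, and both apply.

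The views do not determine this shape globally. Rotate agents 4 and 6 by a half-turn about the line $12$, to $(1,-1,1)$ and $(1,1,1)$. Both are then at distance $\sqrt6$ from agent 3. Place agent 5 at $(\sigma,0,1-2\sigma)$, where $\sigma=(1\pm\sqrt{21})/5$. The triangles $345$ and $356$ are again equilateral, so every agent has its desired view.

These two false shapes are equilibria of every admissible law on $\mathcal G_6$. Under the almost globally stabilizing law of Theorem 1, they attract only a null set. Thus the measurements need not characterize the shape uniquely for almost global convergence to be possible.

## VI. Conclusion

For generic 3D shapes held at rest by memoryless, frame-independent laws, the sensors of bispherical formation control require exactly $\lceil7n/3\rceil-4$ directed edges. About two thirds of the followers can dispense with an azimuth reference, provided that directed cycles and a common clock are allowed.

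The nine-slot law is explicit, but we proved only its local stability. The almost globally stabilizing law is aperiodic, and its construction gives no convergence rate in time. Whether a single periodic law is almost globally stabilizing on $\mathcal G_n$ remains open. The lower bound does not cover controllers with memory or formations that keep moving at the desired shape.

## Appendix A. Proof of Lemma 6

Vector fields act on functions as derivations. Let $E_b^1,E_b^2,E_b^3$ move agent $b$ alone along $\hat\xi_b,\hat\eta_b,\hat\varphi_b$. For a cutoff $\gamma$, let $\gamma'$ denote a cutoff equal to one on its support. Define

$$\mathcal P_b=\{f\in C^\infty(\Omega):\ f\gamma_bE_b^\alpha\in\overline{\mathfrak L}\text{ for all cutoffs }\gamma_b\text{ and all }\alpha\},$$

$$\mathcal Q_b=\{q\in C^\infty(\Omega):\ q\mathcal P_b\subset\mathcal P_b\}.$$

Since $1\in\mathcal P_b$, we have $\mathcal Q_b\subset\mathcal P_b$. The set $\mathcal Q_b$ is a closed unital algebra containing all smooth functions of $s_b$. Membership of vectors and matrices is understood entrywise.

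We use the following consequence of polynomial approximation. If a closed unital subalgebra of $C^\infty(\Omega)$ contains $f_1,\dots,f_r$, then it contains $\Psi(f_1,\dots,f_r)$ for every $\Psi$ that is smooth on an open set containing their joint range.

*Step 1: a bracket identity.* For fields $X,Y,Y'$ and functions $\ell,\ell'$, put

$$\Gamma(\ell,\ell')=(X\ell)\big((Y\ell')Y'+(Y'\ell')Y\big).$$

With $W=[X,Y]+\tau(X\ell)Y$, the Leibniz rule gives

$$[[X,e^{\tau\ell}Y],e^{-\tau\ell}Y']=[W,Y']-\tau(W\ell)Y'-\tau(Y'\ell)W.$$

Differentiating twice at $\tau=0$ yields

$$[[X,\ell^2Y],Y']-2[[X,\ell Y],\ell Y']+[[X,Y],\ell^2Y']=-2\Gamma(\ell,\ell). \tag{13}$$

Take $X\in\overline{\mathfrak L}$, $Y=f\gamma_bE_b^\alpha$ with $f\in\mathcal P_b$, and $Y'=\gamma_b'E_b^1$. Then (13) shows that $\Gamma(\ell,\ell)\in\overline{\mathfrak L}$ for every $\ell\in\mathcal Q_b$. By the orthogonality in (2),

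$$\Gamma(\ell,\xi_b)=c_\alpha h_b^{-1}(X\ell)f\gamma_bE_b^\alpha,\qquad c_1=2,\quad c_2=c_3=1. \tag{14}$$

*Step 2: recovering scale and derivatives.* Setting $\ell=\xi_b$ gives $h_b^{-1}X\xi_b\in\mathcal Q_b$. For each $\gamma_b$ we may also choose $X=\gamma_b'E_b^1$ in (14), which gives $h_b^{-2}\in\mathcal Q_b$. Therefore $h_b\in\mathcal Q_b$, and $X\xi_b\in\mathcal Q_b$ for all $X\in\overline{\mathfrak L}$.

It follows that $R_b^\top p_{bj}\in\mathcal Q_b$ for $j\in N_b$. Let $\mathcal O_b$ be the algebra of smooth functions on $\Omega$ that depend only on the positions of $\{b\}\cup N_b$ and are invariant under rigid motions. Each is a smooth function of these vectors, so $\mathcal O_b\subset\mathcal Q_b$.

For $\ell\in\mathcal O_b$, polarization gives $\Gamma(\ell,\xi_b)+\Gamma(\xi_b,\ell)\in\overline{\mathfrak L}$. The second term is

$$(X\xi_b)f\gamma_b\big((E_b^\alpha\ell)E_b^1+(E_b^1\ell)E_b^\alpha\big).$$

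It lies in $\overline{\mathfrak L}$, since $E_b^\alpha\ell$ and $E_b^1\ell$ belong to $\mathcal O_b$. Hence so does the first term, and (14) gives

$$X\ell\in\mathcal Q_b\qquad\text{for all }X\in\overline{\mathfrak L},\ \ell\in\mathcal O_b. \tag{15}$$

*Step 3: crossing an edge.* Let $(b,a)\in\mathcal E$ with $a\ge3$, let $j$ be another neighbor of $b$, and let $q\in\mathcal Q_a$. Apply (15) with $X=q\gamma_aE_a^\alpha$ to $\ell=d_{ba}^2/2$ and $\ell=d_{ja}^2/2$. We find that $q\gamma_aR_a^\top p_{ba}$ and $q\gamma_aR_a^\top p_{ja}$ belong to $\mathcal Q_b$.

Taking the cross product of the first with $\gamma_a'R_a^\top p_{ja}$ gives $q\gamma_aR_a^\top A\in\mathcal Q_b$, where

$$A=[p_{ba},\ p_{ja},\ p_{ba}\times p_{ja}].$$

This matrix is invertible on $\Omega$, and $A^{-1}R_b\in\mathcal O_b$. Thus

$$q\gamma_aR_a^\top R_b\in\mathcal Q_b,\qquad q\gamma_a\in\mathcal Q_b. \tag{16}$$

The second inclusion follows on multiplying the first by the transpose of $\gamma_a'R_a^\top R_b$.

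*Step 4: following paths.* Let $\mathcal A_b$ consist of the functions $f$ with $\chi_bf\in\mathcal Q_b$ for every choice of cutoffs. It is a closed algebra, since $\chi_bfg=(\chi_bf)(\chi_b'g)$ with $\chi_b'=\prod\gamma_a'$.

Each vision agent $a\in H_b$ is reached from $b$ by a path of vision agents. By (16), any $q\in\mathcal Q_a$ belongs to $\mathcal Q_b$ after multiplication by the primed cutoffs along that path. Taking $q=\gamma_a$ and multiplying over all $a$ gives $\chi_b\in\mathcal Q_b$. Taking arbitrary $q$ then gives $\mathcal Q_a\subset\mathcal A_b$.

By (16), $\mathcal A_b$ also contains $R_a^\top R_{a'}$ for each edge between vision agents in $H_b$. Multiplying rotations and adding relative positions along paths, we obtain $R_b^\top p_{bj}\in\mathcal A_b$ for every $j\in H_b$. Lemma 4 covers $j=1,2$.

Hence $\mathcal A_b$ contains every smooth invariant function of the positions in $H_b$. The coefficients of $Z$ in the basis $E_b^\alpha$ are such functions. Their products with $\chi_b$ lie in $\mathcal P_b$, and $\chi_b\gamma_b'=\chi_b$. Therefore $\chi_bZ\in\overline{\mathfrak L}$. ∎

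## Appendix B. Proof of Lemma 7

By continuous dependence of a flow and its variational equation on the field, we may assume that $X\in\mathfrak L$. Write $X=\sum_{j=1}^NB_j$, where $B_j$ is an iterated bracket of $k_j\le k$ elementary fields.

We use the commutator formula of [16]: for an iterated bracket $B_j$ of length $k_j$, the corresponding iterated group commutator $C_j(s)$ of the time-$s$ flows satisfies

$$C_j(s)=\mathrm{id}+s^{k_j}B_j+O(s^{k_j+1}).$$

The map is jointly smooth in $s$ and the configuration for small $s$, so Taylor's formula gives this estimate in $C^1$ on compact subsets of $\Omega$. Consequently,

$$\Psi_\tau:=C_N(\tau^{1/k_N})\circ\cdots\circ C_1(\tau^{1/k_1})=\mathrm{id}+\tau X+O(\tau^{1+1/k})$$

in $C^1$ on a compact neighborhood of the trajectories from $K$.

The map $\Psi_\tau$ is a composition of a fixed number of elementary flows. After rescaling their fields, it is realized by a schedule of duration $\tau$. All intermediate maps of this schedule are $\mathrm{id}+O(\tau^{1/k})$ in $C^1$.

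Take $\tau=T/m$ and repeat the schedule $m$ times. The map $(p,A)\mapsto(\Psi_\tau(p),D\Psi_\tau(p)A)$ is a one-step scheme for $\dot p=X(p)$, $\dot A=DX(p)A$, with local error $O(\tau^{1+1/k})$. The discrete Grönwall inequality gives a global error $O(\tau^{1/k})$, uniformly on $K$. For small $\tau$, this also keeps the iterates in the chosen neighborhood. The intermediate maps add an error of the same order, so a sufficiently large $m$ proves the lemma. ∎
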